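\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B^d}
\newcommand{\K}{\mathcal K}
\newcommand{\ee}{\mathrm e}
\newcommand{\be}{\mathbf e}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\dist}{dist}

\title{Unconditional Feature Qualification by Deep Nets:\\ Smoothness of Any Order from a Single Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Lin proposed to read two features of a target function, radialness and Lipschitz smoothness of order $0<\alpha\le1$, from the approximation rate of a constructed deep sigmoid net. Each feature is qualified on condition that the other is known, and the case $\alpha>1$ was left open. We remove both restrictions without adding depth. For every $\alpha>0$ we construct a linear operator that maps $n+1$ samples to a sigmoid net with hidden widths $d+1$ and $O(n)$. For each $n$ and each bounded target on the unit ball of $\R^d$, its uniform error is equivalent to a $K$-functional that measures radialness and $\alpha$-smoothness jointly. The constants depend only on $\alpha$. A second operator, which does not depend on $\alpha$, satisfies matching direct and inverse inequalities of every order. Both attain the rate $n^{-\alpha}$, which is optimal among linear deep-net-operators with no logarithmic loss.
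\end{abstract}

\section{Introduction}

Deep nets approximate many kinds of functions at nearly optimal rates, including smooth functions \cite{Yar}, radial functions \cite{CLZ}, and functions with sparse expansions \cite{EPGB}. For this very reason, a small error says little about the target. Even for shallow sigmoid nets of one variable, the classical inverse inequality fails for the error of best approximation \cite{Goe}. Cao and Lin \cite{CL} therefore suggested replacing the whole set of nets by one constructed linear operator and inferring features of the target from its error. They called this \emph{feature qualification}. Their main result \cite[Theorems 4.1, 4.2 and Corollary 4.1]{CL} concerns a sigmoid net with two hidden layers and $0<\alpha\le1$. It states that the rate $n^{-\alpha}$ reveals $\alpha$-Lipschitz smoothness if the target is known to be nearly radial, and reveals near radialness if the target is known to be nearly $\alpha$-Lipschitz. They left $\alpha>1$ open, for lack of suitable Bernstein inequalities \cite[Remark 4.2]{CL}.

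Our purpose is to qualify both features together, for every $\alpha>0$, with nothing known in advance. Three observations make this possible. First, high order does not require more layers. The target can be split into dyadic scales, and the coarse scales, which have few degrees of freedom, can be reproduced very accurately at little cost. Second, although the first layer computes $|x|^2$, the second can resolve the radius $|x|$ uniformly if its slopes vary with position. Third, the least H\"older norm of a radial function with $n+1$ prescribed equispaced values is equivalent to the largest of exactly $n+1$ linear functionals of those values. An operator can be designed to leave these functionals as its residuals at the sample points.

The outcome is a linear operator $D_{n,\alpha}$ with two hidden layers, bounded output weights and polynomially bounded hidden weights. For every continuous $f$ on the unit ball and every $n$,
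\begin{equation}\label{intro}
 \|f-D_{n,\alpha}f\|\asymp \rho(f)+n^{-\alpha}\Big(\|f\|+\sup_{t\ge1/n}t^{-\alpha}\omega_{\lceil\alpha\rceil}(f,t)\Big).
\end{equation}
Here $\rho(f)$ is the distance from $f$ to the radial functions, $\omega_r$ is the modulus of smoothness of order $r$, and the constants do not depend on the dimension. Thus one error, at one width, certifies both features. We also construct a single sequence $A_n$ that serves all orders at once, and prove for its radial profile the two Bernstein inequalities of every order.

Section~\ref{s2} gives the definitions and reviews earlier work. Section~\ref{s3} constructs $A_n$ and estimates its error. Section~\ref{s4} constructs $D_{n,\alpha}$ and states the qualification theorems, the main one being Theorem~\ref{main}. Section~\ref{s5} establishes the univariate inequalities on which they rest, and Section~\ref{s6} contains the remaining proofs.

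\section{Deep Nets: Data Features and Unconditional Qualification}\label{s2}

Let $\sigma(t)=1/(1+\ee^{-t})$, let $\B$ be the closed Euclidean unit ball, and let $B(\B)$ be the space of bounded real functions on it. We write $\|\cdot\|$ for the supremum norm of a function on its domain and $|\cdot|_\infty$ for the maximum norm of a vector. The set $\mathcal H_{d_1,\dots,d_L}$ consists of the nets
\[
 x\mapsto \mathbf c\cdot\sigma\big(\mathbf W_L\cdots\sigma(\mathbf W_1x+\mathbf b_1)\cdots+\mathbf b_L\big),\qquad \mathbf W_k\in\R^{d_k\times d_{k-1}},\quad d_0=d.
\]
They have $P=d_L+\sum_{k=1}^L(d_{k-1}+1)d_k$ parameters. The entries of $\mathbf c$ are the output weights, and the others are the hidden parameters. Following \cite{CL}, a \emph{deep-net-operator} (DNO) is a linear operator on $B(\B)$ with values in one set $\mathcal H_{d_1,\dots,d_L}$. Unless stated otherwise, no constant depends on $d$, $n$ or the target. Subscripts show what a constant depends on, and are often dropped in proofs.

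Direct theorems of high order for sigmoid nets are known. Chui, Lin and Zhou \cite{CLZ} obtained the rate $n^{-\alpha}$ for functions $g(|x|^2)$ with $g$ of H\"older order $\alpha$, using four hidden layers. Fu and Wang \cite{FW} recently obtained the optimal linear rates on Sobolev classes with shallow nets. Neither paper gives a converse for individual targets. Inverse theorems are available for univariate shallow operators \cite{QY,CC} and for linear spaces of ReLU$^k$ nets \cite{LMX}, but they concern smoothness alone. Table~\ref{tab} compares the results closest to ours.

\begin{table}[ht]
\centering\small
\caption{Approximation and qualification by sigmoid nets}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|c|l|}
\hline
Ref. & Features & Order & Depth & Converse\\ \hline
\cite{CLZ} & radial, smooth & any fixed $\alpha>0$ & 4 & none\\ \hline
\cite{FW} & smooth & any fixed integer & 1 & none\\ \hline
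\cite{CL} & radial, smooth & $0<\alpha\le1$ & 2 & conditional, from all $n$\\ \hline
Theorem \ref{main} & radial, smooth & any fixed $\alpha>0$ & 2 & unconditional, from one $n$\\ \hline
Theorem \ref{inverse} & radial, smooth & all orders at once & 2 & unconditional, from all $n$\\ \hline
\end{tabular}
\end{table}

\begin{definition}
For $f\in B(\B)$ let $\rho(f)=\inf\|f-F\|$, the infimum being over all radial $F$, that is, all functions of $|x|$. For $\tau\ge0$ put $\mathcal R_\tau=\{f:\rho(f)\le\tau\}$.
\end{definition}

\begin{definition}
For $r\in\N$ and $\alpha>0$ let
\[
 \omega_r(f,t)=\sup_{\substack{|u|\le t\\ x,\,x+ru\in\B}}\Big|\sum_{i=0}^r(-1)^i\binom ri f(x+iu)\Big|,\qquad
 \|f\|_\alpha=\|f\|+\sup_{t>0}t^{-\alpha}\omega_{\lceil\alpha\rceil}(f,t).
\]
The space $\Lip^\alpha$ consists of the continuous $f$ with $\|f\|_\alpha<\infty$. We write $f\in\Lip^{\alpha,c,\nu}$ if $\|f-f_1\|\le\nu$ for some $f_1\in\Lip^\alpha$ with $\|f_1\|_\alpha\le c$.
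\end{definition}

If $\alpha=\ell+\beta$ with an integer $\ell\ge0$ and $0<\beta\le1$, then $\Lip^\alpha$ is the H\"older space $C^{\ell,\beta}$. For $\alpha\le1$ these are the classes of \cite{CL}, except that our $c$ also bounds the supremum norm; see Remark~\ref{scope}. The same notation applies on $\mathbb B^1=[-1,1]$. We measure the two features jointly by
\begin{equation}\label{Kdef}
 \K_\alpha(f,t)=\inf\big\{\|f-F\|+t\|F\|_\alpha:\ F\in\Lip^\alpha\text{ radial}\big\}.
\end{equation}
The next lemma relates this quantity to the separate features.

\begin{lemma}\label{features}
Let $r,n\in\N$ and $\alpha,t>0$.
\begin{itemize}
\item[(i)] If $g\in C[-1,1]$ is even and $F(x)=g(|x|)$, then $\omega_r(g,t)\le\omega_r(F,t)\le C_r\omega_r(g,t)$.
\item[(ii)] If $f\in\Lip^{\alpha,c,\nu}\cap\mathcal R_\tau$, then $\K_\alpha(f,t)\le2\tau+\nu+C_\alpha ct$.
\item[(iii)] If $f$ is continuous, then $\K_\alpha(f,n^{-\alpha})$ is equivalent to the right side of \eqref{intro}, with constants depending only on $\alpha$. In particular,
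$\K_r(f,n^{-r})\asymp\rho(f)+\omega_r(f,1/n)+n^{-r}\|f\|$.
\end{itemize}
\end{lemma}

\begin{definition}\label{exact}
A sequence of DNOs $G_n$ is an \emph{exact qualification operator of order $\alpha$} if $\|f-G_nf\|\asymp\K_\alpha(f,n^{-\alpha})$ uniformly in $n\in\N$ and $f\in B(\B)$.
\end{definition}

The lower estimate in Definition~\ref{exact} is a strong converse inequality of type A in the sense of Ditzian and Ivanov \cite{DI}. Linear methods designed so that their error is equivalent to a modulus of smoothness go back to Trigub; see \cite{Tri}. For sampling operators, see \cite{KL,Kol}; the error at the nodes plays a role in \cite{Kol}, as it does here.

We follow the programme of \cite{CL} but use none of its results, since two points in its March 2025 version need care. The operator printed there samples $f$ at the radii $k/n$ but centres the corresponding neurons at $|x|^2=k/n$. For $f(x)=|x|^2$ it therefore converges to $|x|^4$. One can sample at the radii $\sqrt{k/n}$ instead, but the error for $|x|^\alpha\in\Lip^\alpha$ at the origin is then at least of order $n^{-\alpha/2}$. So smoothness in \cite{CL} should be understood in the variable $|x|^2$, as in \cite{CLZ}, which gives a smaller class than ours. In addition, the inverse argument there uses $n^{-1}\sum_{k\le n}k^{-\alpha}\le C_\alpha n^{-\alpha}$. This requires $\alpha<1$ and knowledge of the errors at all smaller widths.

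\section{Construction of a Saturation-Free Deep-Net-Operator and Error Analysis}\label{s3}

Fix a unit vector $\be$. The sample points, the sample vector and the profile of $f$ are
\[
 \xi_k=\frac kn\,\be\quad(0\le k\le n),\qquad [f]=\big(f(\xi_k)\big)_{k=0}^n,\qquad g_f(s)=f(|s|\be)\quad(|s|\le1).
\]
We use the Fourier transform $\widehat g(\zeta)=\int g(u)\ee^{-\mathrm i\zeta u}\,du$ and fix the following objects once and for all.
\begin{itemize}
\item An even $C^\infty$ function $\eta\ge0$ supported in $[-\frac34,\frac34]$ with $\sum_{k\in\Z}\eta(\cdot-k)=1$. Thus $\eta=1$ on $[-\frac14,\frac14]$.
\item The function $\phi(u)=\chi(u)\sin(\pi u)/(\pi u)$, where $\chi$ is a real even Schwartz function with $\chi(0)=1$ and $\widehat\chi$ supported in $[-1,1]$. Then $\phi(0)=1$ and $\phi$ vanishes at the other integers. Moreover, $\widehat\phi=1$ on $[-2,2]$ and $\widehat\phi=0$ outside $[-5,5]$.
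\item The Schwartz function $\kappa$ with $\widehat\kappa(\zeta)=\widehat\phi(\zeta)\sinh(\pi\zeta)/(\pi\zeta)$. Since $\widehat{\sigma'}(\zeta)=\pi\zeta/\sinh(\pi\zeta)$, we have $\kappa*\sigma'=\phi$.
\item Real numbers $\gamma_0,\gamma_1,\dots$ with $\sum_i|\gamma_i|2^{im}<\infty$ and $\sum_i\gamma_i(-2^i)^m=1$ for every integer $m\ge0$. Their existence is Seeley's lemma \cite{See}.
\end{itemize}
Write $\phi_\lambda=\lambda\phi(\lambda\,\cdot)$ and $\kappa_\lambda=\lambda\kappa(\lambda\,\cdot)$.

We begin with the first hidden layer. Let $p_0,\dots,p_d\in\R^d$ be the rows of a matrix whose columns form an orthonormal basis of $(1,\dots,1)^\perp\subset\R^{d+1}$. Then $\sum_ip_i\cdot x=0$ and $\sum_i(p_i\cdot x)^2=|x|^2$. For $0<\varepsilon\le1$ define the square gate
\begin{equation}\label{gate}
 q_\varepsilon(x)=\frac{2}{\varepsilon^2\sigma''(1)}\sum_{i=0}^d\big(\sigma(1+\varepsilon\,p_i\cdot x)-\sigma(1)\big).
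\end{equation}

The second hidden layer is built from a bounded even function $g$ on $[-1,1]$ in three steps. In the first step we interpolate and separate the scales. Extend $g$ to an even function $\mathcal Eg$ on $\R$ by
\begin{equation}\label{ext}
 \mathcal Eg(1+u)=\sum_{i\ge0}\gamma_i\,\eta(2^iu)\,g(1-2^iu),\qquad u>0,
\end{equation}
where terms with $2^iu>3/4$ are zero. The values of $\mathcal Eg$ on $\Z/n$ depend only on $g(k/n)$, $0\le k\le n$. With $J=\lceil\log_2(3n)\rceil$, put
\begin{equation}\label{scales}
 v=\sum_{k\in\Z}\mathcal Eg(k/n)\,\phi(n\cdot-k),\qquad v_0=v*\phi,\qquad v_j=v*(\phi_{2^j}-\phi_{2^{j-1}})\quad(1\le j\le J).
\end{equation}
Since $\widehat v$ is supported in $[-5n,5n]$, we have $v=\sum_{j=0}^Jv_j$. Let $h_j(z)=v_j(2^{-j}z)$. These are even Schwartz functions.

In the second step we cut each scale into bumps in the squared variable. For an integer $k\ge0$ let $u_k(z)=(z^2-k^2)/(k+1)$. For an even Schwartz function $h$, define $\Psi_kh$ on $[u_k(0),\infty)$ by
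\begin{equation}\label{pieces}
 \Psi_kh\big(u_k(z)\big)=h(z)\,\eta(z-k),\qquad z\ge0.
\end{equation}
If $k\ge1$, extend it to $\R$ by zero. If $k=0$, put $\Psi_0h(-u)=\sum_i\gamma_i\eta(2^iu)\Psi_0h(2^iu)$ for $u>0$. Lemma~\ref{radialpieces} will show that $\Psi_kh$ is smooth and supported in $[-2,2]$.

In the third step we replace each bump by a small net. For $a\in\N$ and a smooth $\psi$ supported in $[-2,2]$, let
\begin{equation}\label{Ta}
 T_a\psi(u)=\frac1{a^2}\sum_{|i|\le3a^2}(\psi'*\kappa_a)\Big(\frac i{a^2}\Big)\Big(\sigma\Big(au-\frac ia\Big)-\sigma(au)\Big).
\end{equation}
This net has $6a^2+1$ neurons. With $a_j=\lceil2^{(J-j)/4}\rceil$, define
\begin{equation}\label{Sn}
 S_ng(t)=\sum_{j=0}^J\sum_{k=0}^{2^j}(T_{a_j}\Psi_kh_j)\Big(\frac{4^jt-k^2}{k+1}\Big),\qquad
 A_{n,\varepsilon}f(x)=S_ng_f\big(q_\varepsilon(x)\big).
\end{equation}
The idea of giving each piece of a multiscale expansion its own budget of kernels is taken from Hangelbroek and Ron \cite{HR}, who used it for Gaussians. Formula \eqref{Ta} is a deconvolution followed by the trapezoidal rule, a device also used in \cite{HR,FW}.

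\begin{lemma}\label{structure}
There is an absolute constant $C_0\in\N$ such that $A_{n,\varepsilon}$ is a DNO with values in $\mathcal H_{d+1,C_0n}$. The net $A_{n,\varepsilon}f$ depends only on $[f]$. Its hidden parameters are independent of $f$ and bounded by $Cdn^2\varepsilon^{-2}$, and its output weights are bounded by $C|[f]|_\infty$. For $x\in\B$,
\begin{equation}\label{gateerror}
 \big|q_\varepsilon(x)-|x|^2\big|\le\varepsilon,\qquad \big|A_{n,\varepsilon}f(x)-S_ng_f(|x|^2)\big|\le Cn^3\varepsilon\|f\|.
\end{equation}
\end{lemma}

No order of smoothness has entered the construction. We write $A_n$ for $A_{n,\varepsilon}$ with $\varepsilon=n^{-\log n}$.

\begin{theorem}\label{direct}
For all $\alpha>0$, $n\in\N$, $0<\varepsilon\le1$ and $f\in B(\B)$,
\begin{equation}\label{directeq}
 \|f-A_{n,\varepsilon}f\|\le C_\alpha\K_\alpha(f,n^{-\alpha})+Cn^3\varepsilon\|f\|.
\end{equation}
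In particular, for continuous $f$ and every $r\in\N$,
\begin{equation}\label{jackson}
 \|f-A_nf\|\le C_r\big(\rho(f)+\omega_r(f,1/n)+n^{-r}\|f\|\big).
\end{equation}
\end{theorem}

In \cite{CLZ,FW} the net is adapted to the desired order, and the bounds on the output weights are powers of $n$. Here one operator serves every order, and its output weights stay bounded.

To discuss optimality, let $U_\alpha$ be the set of radial $F\in\Lip^\alpha$ with $\|F\|_\alpha\le1$, and let $\dist(U,V)=\sup_{F\in U}\inf_{N\in V}\|F-N\|$. The following bounds come from standard width and entropy arguments, the second as in \cite{CLZ}.

\begin{theorem}\label{lower}
Let $\alpha>0$.
\begin{itemize}
\item[(i)] If $G$ is a DNO with values in a set $\mathcal H_{d_1,\dots,d_L}$ with $P$ parameters, then $\dist(U_\alpha,\operatorname{range}G)\ge c_\alpha P^{-\alpha}$. No restriction is placed on the depth or the weights.
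\item[(ii)] Let $B\in\N$, and let $V_n$ consist of the nets in $\mathcal H_{d+1,Bn}$ whose parameters are bounded by $n^B$. Then $\dist(U_\alpha,V_n)\ge c_{\alpha,B,d}(n\log n)^{-\alpha}$ for all large $n$.
\end{itemize}
\end{theorem}

For fixed $d$ our nets have $O(n)$ parameters. The rate $n^{-\alpha}$ is therefore optimal among all DNOs of comparable size. It is also optimal up to the factor $\log^\alpha n$, the factor appearing in \cite{CL}, among all nets of the same architecture with polynomially bounded parameters.

\section{Feature Qualification without Prior Information}\label{s4}

We now add $2(n+1)$ neurons to the second layer in order to prescribe the residual at the sample points. The next lemma tells us what to prescribe. For non-integer $\alpha$ it is a discrete form of Ciesielski's description of H\"older spaces by Schauder coefficients \cite{Cie}. It is essential that the number of functionals equals the number of samples.

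\begin{lemma}\label{trace}
For $\alpha>0$ and $n\in\N$ there is an explicit linear map $\mathcal L=\mathcal L_{n,\alpha}:\R^{n+1}\to\R^{n+1}$ with the following properties.
\begin{itemize}
\item[(a)] $|\mathcal Ly|_\infty\le C_\alpha n^\alpha|y|_\infty$ for all $y$.
\item[(b)] $|\mathcal L[F]|_\infty\le C_\alpha\|F\|_\alpha$ for every radial $F\in\Lip^\alpha$.
\item[(c)] For every $y$ there is a radial $F\in\Lip^\alpha$ with $[F]=y$ and $\|F\|_\alpha\le C_\alpha|\mathcal Ly|_\infty$.
\end{itemize}
\end{lemma}

Take $\varepsilon=n^{-\alpha-3}/4$. Using the bell function of \cite{CL}, normalized at the origin, put
\[
 b(u)=\frac{\sigma(u+1)-\sigma(u-1)}{\sigma(1)-\sigma(-1)},\qquad B_k(x)=b\big(8n^2(q_\varepsilon(x)-q_\varepsilon(\xi_k))\big),\quad 0\le k\le n.
\]

\begin{lemma}\label{cardinal}
For every $y\in\R^{n+1}$ there is a unique combination $\mathcal Iy=\sum_kc_kB_k$ with $[\mathcal Iy]=y$. It satisfies $\max_k|c_k|\le2|y|_\infty$ and $\|\mathcal Iy\|\le26|y|_\infty$.
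\end{lemma}

With the same $\varepsilon$, define
\begin{equation}\label{Dn}
 D_{n,\alpha}f=A_{n,\varepsilon}f+\mathcal I\big([f-A_{n,\varepsilon}f]-n^{-\alpha}\mathcal L[f]\big).
\end{equation}
Our main theorem says that this is an exact qualification operator of order $\alpha$.

\begin{theorem}\label{main}
Let $\alpha>0$ and $d,n\in\N$. Then $D_{n,\alpha}$ is a DNO with values in $\mathcal H_{d+1,(C_0+4)n}$ that uses only the samples $[f]$. Its hidden parameters are independent of $f$ and bounded by $Cdn^{2\alpha+8}$, and its output weights are bounded by $C_\alpha|[f]|_\infty$. For every $f\in B(\B)$,
\begin{equation}\label{maineq}
 C_\alpha^{-1}\K_\alpha(f,n^{-\alpha})\le\|f-D_{n,\alpha}f\|\le C_\alpha\K_\alpha(f,n^{-\alpha}).
\end{equation}
For continuous $f$ this gives \eqref{intro}. In particular, for every $r\in\N$,
\[
 \|f-D_{n,r}f\|\asymp\rho(f)+\omega_r(f,1/n)+n^{-r}\|f\|.
\]
\end{theorem}

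In terms of the classes with tolerances, the theorem reads as follows.

\begin{corollary}\label{qual}
Let $\alpha>0$ and $f\in B(\B)$.
\begin{itemize}
\item[(i)] If $f\in\Lip^{\alpha,c,\nu}\cap\mathcal R_\tau$, then $\|f-D_{n,\alpha}f\|\le C_\alpha(cn^{-\alpha}+\nu+\tau)$ for every $n$.
\item[(ii)] If $\|f-D_{n,\alpha}f\|\le cn^{-\alpha}$ for one $n$ and some $c>0$, then $f\in\Lip^{\alpha,C_\alpha c,\nu}\cap\mathcal R_\tau$ with $\nu=\tau=C_\alpha cn^{-\alpha}$.
\item[(iii)] $f$ is radial and belongs to $\Lip^\alpha$ if and only if $\liminf_{n\to\infty}n^\alpha\|f-D_{n,\alpha}f\|<\infty$.
\end{itemize}
\end{corollary}

Corollary~\ref{qual} replaces the two conditional statements of \cite{CL} by one unconditional statement. It covers every $\alpha>0$, including the integers, and needs only one width.

When the order of smoothness is itself unknown, the errors of $A_n$ determine it. The next theorem is a Stechkin--Marchaud inequality in the sense of \cite{vW}. It is the analogue, for every order and on the whole ball, of the first-order univariate inequality in \cite[Theorem 5.1]{CL}.

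\begin{theorem}\label{inverse}
For every continuous $f$ on $\B$ and all $r,n\in\N$,
\begin{equation}\label{inverseeq}
 \rho(f)+\omega_r(f,1/n)\le C_rn^{-r}\Big(\|f\|+\sum_{k=1}^nk^{r-1}\|f-A_kf\|\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{allorders}
Let $f\in B(\B)$, $\alpha>0$, and let $r>\alpha$ be an integer. Then $\|f-A_nf\|=O(n^{-\alpha})$ if and only if $f$ is radial and continuous and $\omega_r(f,t)=O(t^\alpha)$.
\end{corollary}

For non-integer $\alpha$ this is the radial part of $\Lip^\alpha$. For integer $\alpha$ it is the radial part of the larger Zygmund class. Two remarks explain the form and the limits of these results.

\begin{remark}
The operator $D_{n,\alpha}$ leaves a residual of order $n^{-\alpha}$ on purpose, and this cannot be avoided. If linear operators $G_n$ satisfy $\|F-G_nF\|=o(n^{-\alpha})$ for one $F\ne0$, then large multiples of $F$ violate Corollary~\ref{qual}(ii) for $G_n$. Hence no sequence is an exact qualification operator of two different orders. The tolerances in Corollary~\ref{qual}(ii) also have the right order, because changing $f$ by at most $n^{-\alpha}$ away from the sample points changes the error by at most $n^{-\alpha}$.
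\end{remark}

\begin{remark}\label{scope}
For $\alpha\le1$, the operator $f\mapsto f(0)+D_{n,\alpha}(f-f(0))$ needs one more neuron and satisfies \eqref{maineq} with the Lipschitz seminorm in place of $\|\cdot\|_\alpha$ in \eqref{Kdef}. Indeed, that seminorm bounds $\|F-F(0)\|$. This recovers the normalization of \cite{CL}. The hidden parameters of $A_n$ are quasi-polynomial in $n$. If only orders up to $r$ are needed, the proofs of \eqref{jackson} and \eqref{inverseeq} work with $\varepsilon=n^{-r-4}$. Our output weights are a fixed matrix times $[f]$, so they cost more to compute than the raw samples used in \cite{CL}. Finally, we do not decide whether the logarithm in Theorem~\ref{lower}(ii) is needed for nonlinear methods.
\end{remark}

\section{Stepping Stone: Jackson and Bernstein Inequalities of Every Order}\label{s5}

For $m\in\N$, let $W^m$ be the space of functions on an interval with a Lipschitz derivative of order $m-1$ and finite norm $\|g\|_{W^m}=\max_{0\le i\le m}\|g^{(i)}\|$. The highest derivative is measured by its essential supremum. Let $W^0$ be the space of bounded functions. Put $S_n^*g(s)=S_ng(s^2)$ for $|s|\le1$.

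\begin{theorem}\label{stone}
Let $r\ge0$ be an integer, $n\in\N$, and let $g$ be bounded and even on $[-1,1]$. Then
\begin{equation}\label{bern1}
 \|(S_n^*g)^{(r)}\|\le C_rn^r\|g\|.
\end{equation}
If $g\in W^r$, then also
\begin{equation}\label{bern2}
 \|(S_n^*g)^{(r)}\|\le C_r\|g\|_{W^r},\qquad \|g-S_n^*g\|\le C_rn^{-r}\|g\|_{W^r}.
\end{equation}
\end{theorem}

We need one lemma for each step of the construction. Let $\delta$ be the central difference, $(\delta y)_\mu=y_{\mu+1/2}-y_{\mu-1/2}$. If $y_k=G(k/n)$ with $G\in W^m$, then
\begin{equation}\label{average}
 n^m(\delta^my)_\mu=\int_{[-1/2,1/2]^m}G^{(m)}\Big(\frac{\mu+t_1+\dots+t_m}n\Big)\,dt_1\cdots dt_m,\qquad \mu\in\Z+\frac m2.
\end{equation}

\begin{lemma}\label{series}
Let $(y_k)_{k\in\Z}$ have polynomial growth and let $v(s)=\sum_ky_k\phi(ns-k)$. Then $v(k/n)=y_k$. There are Schwartz functions $\theta_m$, depending only on $m$, such that
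\begin{equation}\label{derivative}
 v^{(m)}(s)=n^m\sum_{\mu\in\Z+m/2}(\delta^my)_\mu\,\theta_m(ns-\mu),\qquad m\ge0.
\end{equation}
If $y_k=G(k/n)$ with $G\in W^r(\R)$, then $\|v\|_{W^r}\le C_r\|G\|_{W^r}$ and $\|G-v\|\le C_rn^{-r}\|G\|_{W^r}$.
\end{lemma}

\begin{proof}
Interpolation follows from the values of $\phi$ at the integers. Put
\[
 \widehat\theta_m(\zeta)=\Big(\frac{\zeta}{2\sin(\zeta/2)}\Big)^m\widehat\phi(\zeta).
\]
This is smooth and compactly supported because $5<2\pi$. We have $\phi^{(m)}=\delta^m\theta_m$, and summation by parts gives \eqref{derivative}. The bound on $\|v\|_{W^r}$ follows from \eqref{average}, and it implies the error bound for $r=0$.

The function $\widehat\phi$ equals $1$ near $0$ and vanishes near the other points of $2\pi\Z$. By Poisson summation, $\sum_k(u-k)^i\phi(u-k)$ therefore equals $1$ for $i=0$ and $0$ for $i\ge1$. For $r\ge1$, Taylor's formula at $s$ now gives
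\[
 |G(s)-v(s)|\le\|G^{(r)}\|\sum_k|s-k/n|^r|\phi(ns-k)|\le C_rn^{-r}\|G^{(r)}\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{bump}
Let $\psi\in C^\infty(\R)$ be supported in $[-2,2]$ and let $a\in\N$. The absolute values of the output weights of $T_a\psi$ sum to at most $C\|\psi'\|$. For all integers $m,N\ge0$,
\begin{equation}\label{bumpeq}
 |(\psi-T_a\psi)^{(m)}(u)|\le C_{m,N}\,a^{-N}\ee^{-|u|}\|\psi\|_{W^{m+N+1}},\qquad u\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Let $w=\psi'*\kappa_a$. Then $\|w\|\le\|\kappa\|_{L^1}\|\psi'\|$, which proves the first claim. Assume $\|\psi\|_{W^{m+N+1}}=1$. For every integer $q\ge0$,
\begin{equation}\label{wbounds}
 \|w^{(q)}\|_{L^1}\le C_qa^q,\qquad |w(z)|\le C_q\big(a(|z|-2)\big)^{-q}\quad(|z|\ge3).
\end{equation}
Integration by parts and $\kappa*\sigma'=\phi$ give
\[
 \int_\R w(z)\,\sigma(a(u-z))\,dz=(\psi*\phi_a)(u).
\]
We compare this integral with $Q(u)=a^{-2}\sum_{|i|\le3a^2}w(i/a^2)\sigma(au-i/a)$.

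Fix $u$ and $q\ge2$. The Schwartz function $H(z)=w(z)a^m\sigma^{(m)}(a(u-z))$ satisfies $\|H^{(q)}\|_{L^1}\le Ca^{m+q}$, uniformly in $u$. By Poisson summation,
\[
 \Big|a^{-2}\sum_{i\in\Z}H(i/a^2)-\int H\Big|\le\sum_{k\ne0}|\widehat H(2\pi ka^2)|\le Ca^{m-q}.
\]
By \eqref{wbounds}, also $a^{-2}\sum_{|i|>3a^2}|H(i/a^2)|\le Ca^{m-q}$. Thus
\begin{equation}\label{quadrature}
 \|(\psi*\phi_a-Q)^{(m)}\|\le C_{m,q}a^{m-q}.
\end{equation}
The same bound holds with $0$ in place of $m$. Letting $u\to+\infty$ there shows that $Q_\infty=\lim_{u\to+\infty}Q(u)$ satisfies $|Q_\infty|\le C_qa^{-q}$.

Now $T_a\psi=Q-Q_\infty\sigma(a\,\cdot)$. Since $\int\phi=1$ and all higher moments of $\phi$ vanish, Taylor's formula gives $\|(\psi-\psi*\phi_a)^{(m)}\|\le Ca^{-N}$. Taking $q=m+N+2$ in \eqref{quadrature}, we obtain $\|(\psi-T_a\psi)^{(m)}\|\le Ca^{-N}$. This proves \eqref{bumpeq} for $|u|\le4$.

If $|u|>4$, then $\psi$ vanishes near $u$. For $|i|\le3a^2$ the numbers $au-i/a$ and $au$ have the same sign, and their absolute values are at least $a(|u|-3)\ge a+|u|-4$. Since $\sigma^{(m)}(t)$ differs from its limit at either end by $O(\ee^{-|t|})$, formula \eqref{Ta} gives
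\[
 |(T_a\psi)^{(m)}(u)|\le Ca^m\ee^{-a}\ee^{-|u|}\le Ca^{-N}\ee^{-|u|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{radialpieces}
Let $h$ be an even Schwartz function. Each $\Psi_kh$ is smooth and supported in $[-2,2]$, and $\|\Psi_kh\|_{W^M}\le C_M\|h\|_{W^{2M}}$ for every integer $M\ge0$, uniformly in $k$. For $\lambda,a\in\N$, integers $m,N\ge0$ and $0\le z\le\lambda$,
\begin{equation}\label{pieceeq}
 \Big|\frac{d^m}{dz^m}\Big(h(z)-\sum_{k=0}^\lambda(T_a\Psi_kh)(u_k(z))\Big)\Big|\le C_{m,N}\,a^{-N}\|h\|_{W^{2(m+N+1)}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $k\ge1$. If $|z-k|\le3/4$, then $|u_k(z)|\le3/2$ and $z\ge(k+1)/8$. On this range the inverse function $z(u)=(k^2+(k+1)u)^{1/2}$ satisfies
\[
 |z^{(i)}(u)|\le C_i(k+1)^iz^{1-2i}\le C_i',\qquad i\ge1.
\]
The assertions about $\Psi_kh$ follow from the chain rule.

For $k=0$ we use Whitney's observation on even functions \cite{Whi}. If $H$ is smooth and even, then
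\[
 \frac d{du}H(\sqrt u)=H_1(\sqrt u),\qquad H_1(z)=\frac12\int_0^1H''(tz)\,dt.
\]
Here $H_1$ is smooth and even, and $\|H_1\|_{W^i}\le\|H\|_{W^{i+2}}$. Iterating from $H=h\eta$ gives the required smoothness and bound on $[0,\infty)$. By the properties of $\gamma_i$, the extension to negative $u$ is bounded in each $W^M$ and matches all derivatives at $0$. The support of $\Psi_0h$ lies in $[-1,1]$.

For $0\le z\le\lambda$, the function in the outer parentheses of \eqref{pieceeq} equals $\sum_{k=0}^\lambda R_k(u_k(z))$, where $R_k=\Psi_kh-T_a\Psi_kh$. From $z^2=k^2+(k+1)u_k(z)$ we get
\[
 |u_k'(z)|\le2(1+|u_k(z)|)^{1/2},\qquad |u_k''(z)|\le2,\qquad u_k'''=0.
\]
Lemma~\ref{bump} and the chain rule give
\[
 \Big|\frac{d^m}{dz^m}R_k(u_k(z))\Big|\le Ca^{-N}\ee^{-|u_k(z)|/2}\|h\|_{W^{2(m+N+1)}}.
\]
Finally, $|u_k(z)|\ge|z-k|/2$ for $k\ge1$ and $z\ge0$. Hence $\sum_k\ee^{-|u_k(z)|/2}\le C$, and \eqref{pieceeq} follows.
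\end{proof}

\begin{proof}[Proof of Theorem \ref{stone}]
Let $g\in W^r$ be even. The series \eqref{ext} converges in $W^r[0,\infty)$ and matches the derivatives of $g$ of order less than $r$ at the point $1$. So $\|\mathcal Eg\|_{W^r}\le C\|g\|_{W^r}$. By Lemma~\ref{series}, the function $v$ in \eqref{scales} satisfies
\begin{equation}\label{vbounds}
 \|v\|_{W^r}\le C\|g\|_{W^r},\qquad\|\mathcal Eg-v\|\le Cn^{-r}\|g\|_{W^r},\qquad\|v^{(m)}\|\le C_mn^m\|g\|.
\end{equation}
For $j\ge1$ and $\vartheta=\phi-\phi_{1/2}$ we have
\[
 h_j^{(i)}(z)=\int v\big(2^{-j}(z-u)\big)\vartheta^{(i)}(u)\,du.
\]
All moments of $\vartheta^{(i)}$ vanish, since $\widehat\vartheta=0$ on $[-1,1]$. Taylor's formula therefore gives
\begin{equation}\label{hbounds}
 \|h_j\|_{W^M}\le C_{M,r}2^{-jr}\|g\|_{W^r},\qquad M\ge0.
\end{equation}
This also holds for $j=0$, because $h_0^{(i)}=v*\phi^{(i)}$.

Apply Lemma~\ref{radialpieces} with $h=h_j$, $\lambda=2^j$, $a=a_j$, $N=4(r+1)$ and $z=2^js$, and sum over $j$. For $0\le s\le1$ and any $m\ge0$ we obtain
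\begin{equation}\label{simul}
 |(v-S_n^*g)^{(m)}(s)|\le C\sum_{j=0}^J2^{jm}2^{-(J-j)(r+1)}2^{-jr}\|g\|_{W^r}\le C_{m,r}n^{m-r}\|g\|_{W^r},
\end{equation}
since $3n\le2^J<6n$. By evenness this holds on $[-1,1]$. Together with \eqref{vbounds}, the cases $m=r$ and $m=0$ give \eqref{bern2}. The case $r=0$, with $m$ arbitrary, gives \eqref{bern1}.
\end{proof}

\section{Proofs}\label{s6}

We use three classical facts about $g\in C[-1,1]$ and $r\in\N$; see \cite[Chapters 2 and 6]{DL}.
\begin{itemize}
\item[(F1)] For $t>0$ there is $g_t\in W^r$ with $\|g-g_t\|+t^r\|g_t^{(r)}\|\le C_r\omega_r(g,t)$. If $g$ is even, symmetrization makes $g_t$ even. Every $G\in W^r$ satisfies $\omega_r(G,t)\le t^r\|G^{(r)}\|$ and $\|G\|_{W^r}\le C_r(\|G\|+\|G^{(r)}\|)$.
\item[(F2)] (Marchaud) For $0<t\le1$, $\omega_r(g,t)\le C_rt^r\big(\|g\|+\int_t^1u^{-r-1}\omega_{r+1}(g,u)\,du\big)$.
\item[(F3)] Let $\alpha=\ell+\beta$ with an integer $\ell\ge0$ and $0<\beta\le1$. Then $\Lip^\alpha=C^{\ell,\beta}[-1,1]$, and $\|g\|_\alpha$ is equivalent to $\max_{i\le\ell}\|g^{(i)}\|+\sup_{s\ne s'}|g^{(\ell)}(s)-g^{(\ell)}(s')|/|s-s'|^\beta$, with constants depending only on $\alpha$.
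\end{itemize}
In particular, (F1) gives
\begin{equation}\label{smoothing}
 \|g-g_t\|+t^r\|g_t\|_{W^r}\le C_r\big(\omega_r(g,t)+t^r\|g\|\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{features}]
(i) The first inequality follows by restricting $F$ to a diameter. By (F1), the second follows once we show that $\omega_r(F,t)\le Ct^r\|g^{(r)}\|$ for even $g\in W^r$.

On a chord at distance $c$ from the origin, parametrized by arclength, $F$ equals $g(\varrho(u))$ with $\varrho(u)=(u^2+c^2)^{1/2}$. It suffices to bound the $r$th derivative of this function by $C\|g^{(r)}\|$. For $c=0$ the function is $g(u)$. For $c>0$ write $g=p+R$, where $p$ is the Taylor polynomial at $0$ of degree at most $r-1$. Since $p$ is even, $p\circ\varrho$ is a polynomial of degree at most $r-1$. Taylor's formula and homogeneity give
\[
 |R^{(i)}(\varrho)|\le\varrho^{r-i}\|g^{(r)}\|\quad(i\le r),\qquad |\varrho^{(j)}|\le C_j\varrho^{1-j}.
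\]
Almost everywhere, $(R\circ\varrho)^{(r)}$ is a fixed linear combination of terms $R^{(i)}(\varrho)\varrho^{(j_1)}\cdots\varrho^{(j_i)}$ with $j_1+\dots+j_i=r$. Each is bounded by $C\|g^{(r)}\|$.

(ii) Put $f^\circ(s)=(f(s\be)+f(-s\be))/2$. This function is even, and
\[
 \|f^\circ\|\le\|f\|,\qquad\omega_r(f^\circ,t)\le\omega_r(f,t),\qquad\|f-f^\circ(|\cdot|)\|\le2\rho(f).
\]
If $\|f-f_1\|\le\nu$ and $\|f_1\|_\alpha\le c$, take $F=f_1^\circ(|\cdot|)$. Then $\|f-F\|\le2\tau+\nu$, and $\|F\|_\alpha\le Cc$ by (i).

(iii) Let $r=\lceil\alpha\rceil$ and write the right side of \eqref{intro} as $\rho(f)+\Lambda$. For radial $F\in\Lip^\alpha$ we have $\rho(f)\le\|f-F\|$ and $\Lambda\le(1+2^r)\|f-F\|+n^{-\alpha}\|F\|_\alpha$. This proves one direction.

For the other, let $g=(f^\circ)_{1/n}$ be given by (F1) and let $w=\omega_r(f,1/n)\le\Lambda$. Then $\|f-g(|\cdot|)\|\le2\rho(f)+Cw$ and $\|g\|\le C\|f\|$. For $t\le1/n$ we have $\omega_r(g,t)\le C(nt)^rw\le C(nt)^\alpha w$. For $t\ge1/n$ we have $\omega_r(g,t)\le\omega_r(f,t)+Cw\le C\omega_r(f,t)$. Hence $n^{-\alpha}\|g\|_\alpha\le C\Lambda$, and (i) finishes the proof of the equivalence. The integer case follows from $\omega_r(f,t)\le(1+nt)^r\omega_r(f,1/n)$.
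\end{proof}

\begin{proof}[Proof of Lemma \ref{structure}]
Expand each term of \eqref{gate} at the point $1$. The linear terms cancel, and the quadratic terms sum to $|x|^2$. Since $|\sigma'''|\le1/8$, $|\sigma''(1)|>1/12$ and $\sum_i|p_i\cdot x|^3\le1$, the remainder is at most $\varepsilon$.

The number of neurons in $S_ng$ is at most
\[
 \sum_{j=0}^J(2^j+1)(6a_j^2+1)\le C\sum_{j=0}^J2^j2^{(J-j)/2}\le C_0n.
\]
Each has the form $\sigma\big(a_j(4^jt-k^2)/(k+1)-i/a_j\big)$, with slope and bias bounded by $Cn^2$. Substituting $t=q_\varepsilon(x)$ gives a net with two hidden layers and the stated bound on the hidden parameters.

All steps are linear and use only $[f]$. By Lemmas \ref{bump} and \ref{radialpieces} and by \eqref{hbounds} with $r=0$, the output weights are at most $C\|f\|$. Setting $f$ to zero off the sample points improves this to $C|[f]|_\infty$. Consequently $|(S_ng_f)'|\le Cn^3\|f\|$ on $\R$, which gives the second estimate in \eqref{gateerror}.
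\end{proof}

\begin{proof}[Proof of Theorem \ref{direct}]
Let $Qf(x)=S_n^*g_f(|x|)$. By \eqref{bern1} with $r=0$, $\|Qf\|\le C\|f\|$. Let $F\in\Lip^\alpha$ be radial, $g=g_F$ and $r=\lceil\alpha\rceil$. Writing $g=(g-g_{1/n})+g_{1/n}$ and using \eqref{bern2} and \eqref{smoothing}, we get
\[
 \|F-QF\|=\|g-S_n^*g\|\le C\big(\omega_r(g,1/n)+n^{-r}\|g\|\big)\le Cn^{-\alpha}\|F\|_\alpha.
\]
Therefore $\|f-Qf\|\le C\|f-F\|+Cn^{-\alpha}\|F\|_\alpha$. Taking the infimum over $F$ and applying \eqref{gateerror} proves \eqref{directeq}. Inequality \eqref{jackson} follows from Lemma~\ref{features}(iii) and $n^{3-\log n}\le C_rn^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For $m\in\N$ and $\varsigma\in\{-1,1\}^m$, let
\[
 F_\varsigma(x)=\sum_{i=1}^m\varsigma_i\,\eta(m|x|-i),\qquad x_i=\frac im\,\be.
\]
Then $F_\varsigma(x_i)=\varsigma_i$. The profile $g$ of $F_\varsigma$ is smooth, and for $r=\lceil\alpha\rceil$ it satisfies $\omega_r(g,t)\le C\min\{1,(mt)^r\}\le C(mt)^\alpha$. By Lemma~\ref{features}(i), $\|F_\varsigma\|_\alpha\le C_1m^\alpha$, where $C_1$ depends only on $\alpha$.

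(i) Take $m=P+1$. The vectors $(N(x_i))_{i=1}^m$ with $N\in\mathcal H_{d_1,\dots,d_L}$ form the image of a smooth map from $\R^P$ to $\R^{P+1}$, which is a null set. Those with $N\in\operatorname{range}G$ therefore form a proper linear subspace. Choose $\lambda\ne0$ orthogonal to it, and choose $\varsigma$ with $\varsigma_i\lambda_i=|\lambda_i|$. For $N\in\operatorname{range}G$,
\[
 \sum_i|\lambda_i|=\sum_i\lambda_i(F_\varsigma-N)(x_i)\le\|F_\varsigma-N\|\sum_i|\lambda_i|.
\]
So $F_\varsigma/(C_1m^\alpha)\in U_\alpha$ has distance at least $1/(C_1m^\alpha)$ from the range.

(ii) Here constants may also depend on $B$ and $d$, and $n\ge2$. The nets in $V_n$ depend on $O(n)$ parameters in $[-n^B,n^B]$, with Lipschitz constant $n^{O(1)}$. Thus $V_n$ is compact and is a union of at most $2^{C_2n\log n}$ sets of diameter at most $n^{-2\alpha}$. Take $m=\lfloor C_2n\log n\rfloor+1$. Two of the $2^m$ functions $F_\varsigma/(C_1m^\alpha)$ have best approximants in the same set. Hence $2/(C_1m^\alpha)\le2\dist(U_\alpha,V_n)+n^{-2\alpha}$, which proves the claim for large $n$.
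\end{proof}

We turn to the results of Section~\ref{s4}.

\begin{proof}[Proof of Lemma \ref{trace}]
By Lemma~\ref{features}(i), we may work with even functions $g$ on $[-1,1]$ and the data $y_k=g(k/n)$. Write $\alpha=\ell+\beta$ as in (F3). For the finitely many $n\le\ell$, let $\mathcal L$ be the identity and use interpolation by an even polynomial of degree at most $2n$. Assume from now on that $n\ge\ell+1$.

\emph{Definition of $\mathcal L$.} Put $y_{-k}=y_k$ and $z=n^\ell\delta^\ell y$. The sequence $z$ is defined for $\mu\in\Z+\ell/2$ with $|\mu|\le n-\ell/2$, and $z_{-\mu}=(-1)^\ell z_\mu$. List its values at $\mu\ge0$, in order of increasing $\mu$, as $w_0,\dots,w_p$. Here $p=n-\lceil\ell/2\rceil\ge1$. The coordinates of $\mathcal Ly$ are:
\begin{itemize}
\item[(1)] the $\lceil\ell/2\rceil$ numbers $n^i(\delta^iy)_0$ with $i$ even and $0\le i<\ell$;
\item[(2)] the number $w_0$ if $\ell$ is even, or $n^\beta w_0$ if $\ell$ is odd;
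\item[(3)] the $p$ numbers described next.
\end{itemize}
If $\beta=1$, group (3) consists of $n(w_i-w_{i-1})$, $1\le i\le p$. If $\beta<1$, start from $[0,p]$ and repeatedly split each interval $I=[i,i']$ of length $|I|\ge2$ at $m_I=\lfloor(i+i')/2\rfloor$. Each of $1,\dots,p-1$ is a splitting point exactly once. Let $d_I$ be $w_{m_I}$ minus the value at $m_I$ of the affine function that agrees with $w$ at the ends of $I$. Group (3) then consists of $(n/p)^\beta(w_p-w_0)$ and the $p-1$ numbers $(n/|I|)^\beta d_I$.

There are $\lceil\ell/2\rceil+1+p=n+1$ coordinates, and (a) is immediate.

\emph{Proof of (b).} By \eqref{average} and (F3), the numbers in group (1) and all $z_\mu$ are bounded by $C\|g\|_\alpha$, and
\[
 |z_\mu-z_{\mu'}|\le C\|g\|_\alpha(|\mu-\mu'|/n)^\beta.
\]
This bounds group (3). It also bounds group (2), since $2w_0=z_{1/2}-z_{-1/2}$ for odd $\ell$.

\emph{Proof of (c).} Let $E=|\mathcal Ly|_\infty$. We first show that
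\begin{equation}\label{wholder}
 |w_i-w_{i'}|\le CE(|i-i'|/n)^\beta,\qquad0\le i,i'\le p.
\end{equation}
For $\beta=1$ this is the triangle inequality. For $\beta<1$, let $H_I$ be the piecewise linear hat function supported on $I$ with peak $1$ at $m_I$. Successive interpolation gives
\[
 w_i=w_0+\frac ip(w_p-w_0)+\sum_Id_IH_I(i).
\]
The two parts of $I$ have lengths between $|I|/3$ and $2|I|/3$. So $H_I$ has Lipschitz constant at most $3/|I|$. Also, the intervals with a given point in their interior form a chain whose lengths decrease geometrically. Only the two chains belonging to $i$ and $i'$ contribute to $w_i-w_{i'}$. Summing over them, with $\Delta=|i-i'|$, gives
\[
 |w_i-w_{i'}|\le En^{-\beta}\Big(p^{\beta-1}\Delta+\sum_I|I|^\beta\min\{1,3\Delta/|I|\}\Big)\le CE(\Delta/n)^\beta,
\]
because $0<\beta<1$. This proves \eqref{wholder}.

Put $w_i=w_p$ for $i>p$, and extend $z$ accordingly to all of $\Z+\ell/2$, keeping its parity. By \eqref{wholder} and group (2),
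\begin{equation}\label{zholder}
 |z_\mu|\le CE,\qquad|z_\mu-z_{\mu'}|\le CE(|\mu-\mu'|/n)^\beta
\end{equation}
for all $\mu,\mu'$. For odd $\ell$ and indices of opposite signs, this uses $|z_{1/2}-z_{-1/2}|\le2En^{-\beta}$. The recursion $n^\ell\delta^\ell y=z$ extends $y$ uniquely to $\Z$. The extension is even and has polynomial growth.

Let $g(s)=\sum_ky_k\phi(ns-k)$. By Lemma~\ref{series}, $g$ is smooth, even and interpolates $y$. By \eqref{derivative} and \eqref{zholder}, for $s\in\R$ and $k\in\N$,
\[
 |g^{(\ell)}(s)|\le CE,\qquad|g^{(\ell+1)}(s)|\le CEn^{1-\beta},\qquad|g^{(\ell)}(s+k/n)-g^{(\ell)}(s)|\le CE(k/n)^\beta.
\]
Splitting an arbitrary increment into a multiple of $1/n$ and a remainder smaller than $1/n$, we get $|g^{(\ell)}(s)-g^{(\ell)}(s')|\le CE|s-s'|^\beta$.

It remains to bound the lower derivatives on $[-1,1]$. For each $i<\ell$, the function $g^{(i)}$ takes a value of modulus at most $E$ there. For odd $i$ it vanishes at $0$, and for even $i$ this follows from group (1) and \eqref{average}. Hence $\|g^{(i)}\|\le E+2\|g^{(i+1)}\|$ on $[-1,1]$. Downward induction and (F3) give $\|g\|_\alpha\le CE$.
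\end{proof}

\begin{proof}[Proof of Lemma \ref{cardinal}]
A calculation gives $b(u)=(1+\cosh1)/(\cosh u+\cosh1)$, so $b(0)=1$ and $0<b(u)\le6\ee^{-|u|}$. By \eqref{gateerror},
\[
 q_\varepsilon(\xi_{k+1})-q_\varepsilon(\xi_k)\ge n^{-2}-2\varepsilon\ge n^{-2}/2.
\]
The numbers $8n^2q_\varepsilon(\xi_k)$ thus increase in steps of at least $4$. The matrix $(B_k(\xi_i))_{i,k}$ has unit diagonal, and its off-diagonal row sums are at most $12/(\ee^4-1)<1/2$. So it is invertible, and its inverse has norm at most $2$ with respect to $|\cdot|_\infty$. The same spacing gives $\sum_kB_k(x)\le12\sum_{j\ge0}\ee^{-4j}<13$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $A=A_{n,\varepsilon}$ and $D=D_{n,\alpha}$, where $\varepsilon=n^{-\alpha-3}/4$. Theorem~\ref{direct} gives $\|Af\|\le C\|f\|$ for all $f$, and $\|F-AF\|\le Cn^{-\alpha}\|F\|_\alpha$ for radial $F\in\Lip^\alpha$. By Lemma~\ref{trace}(a), the vector to which $\mathcal I$ is applied in \eqref{Dn} has norm at most $C\|f\|$. Each $B_k$ uses two neurons on top of the first layer of $A$. The statements on the architecture and the weights now follow from Lemmas \ref{structure} and \ref{cardinal}, after setting $f$ to zero off the sample points.

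By Lemma~\ref{cardinal} and Lemma~\ref{trace}(b), we have $\|Df\|\le C\|f\|$ and
\begin{equation}\label{Djackson}
 \|F-DF\|\le27\|F-AF\|+26n^{-\alpha}|\mathcal L[F]|_\infty\le Cn^{-\alpha}\|F\|_\alpha
\end{equation}
for radial $F\in\Lip^\alpha$. Hence $\|f-Df\|\le C\|f-F\|+Cn^{-\alpha}\|F\|_\alpha$, which is the upper bound in \eqref{maineq}.

For the lower bound, let $E=\|f-Df\|$. Since $\mathcal I$ interpolates, \eqref{Dn} gives the identity
\[
 [f-Df]=n^{-\alpha}\mathcal L[f].
\]
Thus $|\mathcal L[f]|_\infty\le n^\alpha E$. By Lemma~\ref{trace}(c) there is a radial $F\in\Lip^\alpha$ with $[F]=[f]$ and $\|F\|_\alpha\le Cn^\alpha E$. Because $D$ uses only the samples, $DF=Df$. By \eqref{Djackson},
\[
 \|f-F\|\le\|f-Df\|+\|DF-F\|\le E+Cn^{-\alpha}\|F\|_\alpha\le CE.
\]
Therefore $\K_\alpha(f,n^{-\alpha})\le CE$. The statements for continuous $f$ follow from Lemma~\ref{features}(iii).
\end{proof}

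\begin{proof}[Proof of Corollary \ref{qual}]
Part (i) follows from \eqref{maineq} and Lemma~\ref{features}(ii), and it gives the necessity in (iii). The radial function $F$ found in the preceding proof gives (ii). If the lower limit in (iii) is finite, then along a subsequence these functions converge uniformly to $f$ and have bounded norms $\|\cdot\|_\alpha$. Radialness, continuity and the norm bound pass to the limit.
\end{proof}

The next proof uses the iteration of Berens and Lorentz \cite{BL} at order $r+1$, and then descends to order $r$.

\begin{proof}[Proof of Theorem \ref{inverse}]
Let $g=g_f$ and $E_k=\|f-S_k^*g(|\cdot|)\|$. By \eqref{gateerror}, $E_k\le\|f-A_kf\|+Ck^{3-\log k}\|f\|$. Since $\sum_kk^{r+2-\log k}<\infty$, it suffices to bound the left side of \eqref{inverseeq} by $Cn^{-r}\Sigma$, where
\[
 \Sigma=\|f\|+\sum_{k=1}^nk^{r-1}E_k.
\]
We have $\rho(f)\le E_k$ for every $k$, so $\rho(f)\le rn^{-r}\Sigma$. Also $\|g-S_k^*g\|\le E_k$.

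Put $R=r+1$ and $\Phi(t)=\omega_R(g,t)+t^R\|g\|$. Take $g_{1/k}$ from (F1) at order $R$. Applying \eqref{bern1} to $g-g_{1/k}$ and \eqref{bern2} to $g_{1/k}$, and using \eqref{smoothing}, we get $\|(S_k^*g)^{(R)}\|\le Ck^R\Phi(1/k)$. Consequently
\[
 \Phi(t)\le2^RE_k+C_1(kt)^R\Phi(1/k),\qquad t>0,\ k\in\N,
\]
where $C_1\ge1$ depends only on $r$.

Fix $M=\lceil2^{R+1}C_1\rceil$ and let $X_i=M^{ir}\Phi(M^{-i})$. Take $t=M^{-i-1}$ and average over $M^i\le k<2M^i$. Since $\Phi$ is nondecreasing, this gives
\[
 X_{i+1}\le\tfrac12X_i+C\sum_{M^i\le k<2M^i}k^{r-1}E_k.
\]
Choose $m\ge0$ with $M^m\le n<M^{m+1}$. Summing over $0\le i<m$ and using $X_0\le C\|f\|$, we obtain $\sum_{i=0}^mX_i\le C\Sigma$. By (F2),
\[
 \omega_r(g,1/n)\le Cn^{-r}\Big(\|g\|+M^r\sum_{i=0}^mX_i\Big)\le Cn^{-r}\Sigma.
\]
Finally, $\|f-g(|\cdot|)\|\le2\rho(f)$. Lemma~\ref{features}(i) then gives
\[
 \omega_r(f,1/n)\le2^{r+1}\rho(f)+C\omega_r(g,1/n)\le Cn^{-r}\Sigma.\qedhere
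\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{allorders}]
Sufficiency follows from \eqref{jackson}. Conversely, suppose $\|f-A_nf\|=O(n^{-\alpha})$. Then $f$ is continuous, being a uniform limit of nets. Since $r>\alpha$, Theorem~\ref{inverse} gives $\rho(f)+\omega_r(f,1/n)=O(n^{-\alpha})$. So $f$ is radial, and $\omega_r(f,t)=O(t^\alpha)$ by monotonicity.
\end{proof}

\end{document}
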